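# On global stability of approximate infinite-horizon predictive control for input-constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal cost trained without regard to input constraints describes the optimal tail only near the origin. Known guarantees compensate with a prediction horizon that grows with the initial state. This work asks whether the horizon has to grow at all. It considers stabilizable linear plants with a compact convex input set, quadratic stage and terminal costs, and no state or terminal constraints. If the plant is Lyapunov stable, every sufficiently long horizon is globally asymptotically stabilizing, at a cost within a constant factor of the optimum. For a single, symmetrically bounded input, global stability persists when the only eigenvalue outside the open unit disc is a double one at $1$ or $-1$, although no such factor exists. Every sufficiently long horizon fails if that eigenvalue is at least triple, or is replaced by a repeated conjugate pair on the unit circle that is not a root of unity. An example shows that the arithmetic condition cannot be omitted.

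## I. Introduction

Predictive control replaces an infinite-horizon problem by a finite one and represents the remainder by a terminal cost. Beckenbach and Streif [1] train this cost near the origin by approximate dynamic programming and prove stability beyond the training domain. Their training step ignores the constraints, and their controller has no terminal constraint. The horizon is chosen long enough for the prediction to end in the training domain, and the resulting bound grows linearly with the cost level to be covered.

Other analyses without terminal constraints likewise certify bounded regions that depend on the horizon [2]–[5]. Global guarantees are available when the optimal cost is bounded by a multiple of the stage cost [6]. With bounded inputs and quadratic costs, this excludes every linear plant with an eigenvalue on the unit circle. For neutrally stable plants, Kim et al. [7] obtain global stability by adding a cubic term to the terminal cost. For constrained linear predictive control in general, global stability is undecidable [8].

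More is known about saturated linear feedback. In continuous time, it cannot globally stabilize a chain of three or more integrators [9], [10], but it can stabilize the fourth-order plant with a repeated imaginary pair [11]. For the discrete-time double integrator, some locally stabilizing gains produce periodic orbits [12]. These results do not settle the predictive case, where the feedback is not a saturated linear function and the gain cannot be chosen freely.

This work asks whether one finite horizon can serve all initial states, even though the prediction then ends arbitrarily far from the training domain. Section II introduces the setting. Section III gives positive and negative answers in terms of the eigenvalues of the plant. Section IV examines two spectral hypotheses by example. The main proofs are in the appendix.

## II. Problem Setup and Preliminaries

Consider

$$x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb U\subset\mathbb R^m,$$

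with stage cost $l(x,u)=x^\top Qx+u^\top Ru$. In contrast to [1], the plant is linear and the state is unconstrained.

**Assumption 1.** The pair $(A,B)$ is stabilizable and the spectral radius of $A$ is at most one. The set $\mathbb U$ is compact and convex with $0$ in its interior, and $Q,R\succ0$.

These are exactly the plants that some bounded feedback stabilizes globally [13]. Eigenvalues of modulus one are called *marginal*. Write $J(x,\kappa)$ for the infinite-horizon cost of a feedback $\kappa$, and $V(x)$ for the optimal cost under the input constraint. The predictive controller solves

$$\mathcal V_N(x)=\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ \sum_{k=0}^{N-1}l(x_k,u_k)+V_f(x_N),\qquad x_0=x,\quad x_{k+1}=Ax_k+Bu_k,$$

and applies the first input, denoted $\kappa_N(x)$. A horizon is *globally stabilizing* if the origin is globally asymptotically stable under $\kappa_N$.

### A. Approximate Dynamic Programming

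With quadratic basis functions, the training scheme of [1] returns $V_f(x)=x^\top Px$. Suppose its errors are at most $c_\varepsilon x^\top Qx$ with $c_\varepsilon<1$, and its initial control law costs at most $\gamma_0x^\top Qx$. Then every iterate satisfies $(1-c_\varepsilon)Q\preceq P\preceq2\gamma_0Q$; see [1, Thm. 1] and [14]. Without errors, the iterates converge to the stabilizing solution of the algebraic Riccati equation. Only the following property is used.

**Assumption 2.** $V_f(x)=x^\top Px$ with $0\preceq P\preceq\bar P$ for a fixed $\bar P$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(A,B,\mathbb U,Q,R,\bar P)$ and may change from line to line. Put

$$P_N=\sum_{k=0}^{N-1}(A^k)^\top QA^k+(A^N)^\top PA^N.$$

The function $\mathcal V_N$ is convex. So is $x^\top P_Nx-\mathcal V_N(x)$, being a maximum of affine functions. Hence $\nabla\mathcal V_N$ exists and is $2\|P_N\|$-Lipschitz. The feedback $\kappa_N$ is continuous. Along the optimal prediction, $\pi_k=\frac12\nabla\mathcal V_{N-k}(x_k)$ satisfies

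$$\pi_k=Qx_k+A^\top\pi_{k+1},\qquad \pi_N=Px_N,\tag{1}$$

$$(Ru_k+B^\top\pi_{k+1})^\top(u-u_k)\ge0\quad\text{for all }u\in\mathbb U,\tag{2}$$

$$2\pi_k^\top x_k\ge\mathcal V_{N-k}(x_k)\ge0.\tag{3}$$

Some results need a further restriction.

**Assumption 3.** $m=1$ and $\mathbb U=[-1,1]$.

In this case $\kappa_N$ is odd, and (2) reads $u_k=-\operatorname{sat}(B^\top\pi_{k+1}/R)$. By (1), $\pi_1-P_{N-1}Ax$ is linear in the bounded inputs. Thus there is $M_N$ such that

$$\kappa_N(x)=-\operatorname{sign}(K_Nx)\quad\text{if }|K_Nx|>M_N,\qquad K_N=B^\top P_{N-1}A.\tag{4}$$

The substitution $x(t)\to(-1)^tx(t)$, $u(t)\to(-1)^{t+1}u(t)$ maps the closed loop for $(A,B)$ to that for $(-A,B)$. Statements about the eigenvalue $-1$ therefore follow from those about $1$.

### B. Preliminary Local Analysis

The next statement adapts the sublevel-set argument of [1], [4] to polynomial cost bounds.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose that $\mathcal V_k(x)\le C(|x|^2+|x|^\nu)$ for some $\nu>2$ and all $k,x$. Then there is $\epsilon>0$ such that, for all large $N$, the origin is asymptotically stable and attracts every $x$ with $|x|^{\nu-2}\le2\epsilon N$. For these states, $J(x,\kappa_N)\le2\mathcal V_N(x)$.

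*Proof.* Let $\phi(y)=\min\{y,y^{2/\nu}\}$ and $a=1-2/\nu$. By hypothesis, there is $c_0\in(0,1)$ with $l(x,u)\ge c_0\phi(\mathcal V_k(x))$ for all $k$. Thus $y_k=\mathcal V_{N-k}(x_k)$ satisfies $y_{k+1}\le y_k-c_0\phi(y_k)$. While $y_k\ge1$, concavity gives $y_{k+1}^a\le y_k^a-ac_0$.

Suppose $y_0^a\le ac_0N/4$ and $N\ge8$. Then $y_{\lceil N/4\rceil}\le1$, and hence

$$y_{N-1}\le(1-c_0)^{N/2}\min\{1,y_0\}.$$

Since $|x_{N-1}|^2\le Cy_{N-1}$, also $\mathcal V_2(x_{N-1})\le Cy_{N-1}$. For large $N$, it follows that

$$\mathcal V_N(x_1)\le\sum_{k=1}^{N-2}l(x_k,u_k)+\mathcal V_2(x_{N-1})\le\mathcal V_N(x)-\tfrac12l(x,u_0).$$

So $\mathcal V_N$ is a Lyapunov function on the invariant set $\{\mathcal V_N^a\le ac_0N/4\}$, which contains the stated ball if $\epsilon$ is small. Summation gives the cost bound. ∎

**Remark 1.** If $A$ has a marginal eigenvalue, the relaxed dynamic programming inequality $\mathcal V_N(x_1)\le\mathcal V_N(x)-\alpha l(x,u_0)$ cannot hold globally for any $N$ and $\alpha>0$. It would imply $\alpha V(x)\le x^\top P_Nx$. However, the modulus of the coordinate given by a marginal left eigenvector changes by a bounded amount per step, so $V$ grows at least cubically in that coordinate.

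## III. Stability and Performance Analysis

Despite Remark 1, a fixed horizon can be globally stabilizing.

**Theorem 1.** Let Assumptions 1 and 2 hold, together with one of the following conditions.

- (a) The plant is Lyapunov stable, that is, $\sup_k\|A^k\|<\infty$.
- (b) Assumption 3 holds, and $A$ has exactly one marginal eigenvalue, which is $1$ or $-1$ and has algebraic multiplicity two.

Then there is $\underline N$, depending only on $(A,B,\mathbb U,Q,R,\bar P)$, such that every $N\ge\underline N$ is globally stabilizing. For these horizons,

$$\sup_{x\ne0}\frac{J(x,\kappa_N)}{V(x)}\le C\quad\text{in case (a)},\qquad \sup_{x\ne0}\frac{J(x,\kappa_N)}{V(x)}=\infty\quad\text{in case (b)}.$$

In the setting of Section II-A, one horizon thus serves all initial states, all training iterations and all error margins $c_\varepsilon<1$. No cubic terminal term is needed. Far from the origin, the proof of (a) uses the average of $\mathcal V_{N-1}$ over the free rotations of the plant as a Lyapunov function. The proof of (b) uses a mechanical energy.

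**Theorem 2.** Let Assumptions 1–3 hold. Let $\lambda$ be a marginal eigenvalue with eigenvector $\xi$ and algebraic multiplicity $d$. Suppose that all marginal eigenvalues other than $\lambda,\bar\lambda$ have smaller multiplicity, and that either

- (a) $\lambda=\pm1$ and $d\ge3$, or
- (b) $\lambda$ is not a root of unity and $d\ge2$.

If $K_N\xi\ne0$, the closed loop has an unbounded trajectory or periodic orbits of arbitrarily large amplitude. The condition $K_N\xi\neq0$ holds for all sufficiently large $N$. For Lebesgue-almost every $P$, it holds for all $N\ge1$.

**Corollary 1.** Let Assumptions 1–3 hold, and let the marginal spectrum be $\{\lambda,\bar\lambda\}$ with multiplicity $d$. The table states which sufficiently long horizons are globally stabilizing, regardless of the weights.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\lambda=\pm1$ | all | all | none |
| $\lambda$ not a root of unity | all | none | none |

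**Remark 2.** The instability proof uses only (4) and oddness, so it also applies to $u=-\operatorname{sat}(Kx)$. For such a law, $K\xi=0$ already excludes local asymptotic stability. Hence no saturated linear feedback globally stabilizes a plant covered by Theorem 2. Case (a) follows the mechanism found by Fuller [9]. Case (b) shows that the continuous-time theorem of [11] does not carry over to discrete time when $\arg\lambda/\pi$ is irrational.

## IV. Case Study

In both examples, $\mathbb U=[-1,1]$ and $P$ solves the algebraic Riccati equation, which corresponds to perfect training.

### A. Dependence on the Frequency

Let $\sigma$ be the forward shift, and consider

$$(\sigma^2-2\cos\omega\,\sigma+1)^2y=u,\qquad x(t)=(y(t),\dots,y(t+3)),\qquad Q=I,\quad R=1.$$

If $\omega/\pi$ is irrational, Theorem 2 excludes all long horizons.

For $\omega=\pi/2$, the plant is $y_{k+4}+2y_{k+2}+y_k=u_k$. Up to a term fixed by the initial state, the controller minimizes $\sum_{k\ge0}(4y_{k+4}^2+u_k^2)$ with the first $N$ inputs constrained. This problem splits into even and odd indices. Therefore

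$$\kappa_N(x(t))=\kappa'_{\lceil N/2\rceil}(y(t),y(t+2)),$$

where $\kappa'$ is the predictive controller for $(\sigma+1)^2y=u$ with weights $2I$ and $1$ and its Riccati terminal cost. The closed loop consists of two interleaved copies of a loop covered by Theorem 1(b). All long horizons are thus globally stabilizing, and the arithmetic hypothesis in Theorem 2(b) cannot be omitted.

### B. Dependence on the Parity of the Horizon

Consider

$$p^+=p+v+u/2,\qquad v^+=v+u,\qquad r^+=-r+u.$$

Theorem 1 covers the subsystems $(p,v)$ and $r$ separately. Since $A^jB=(j+\frac12,1,(-1)^j)^\top$, formula (4) gives

$$K_Ne_r=-N\big[Q_{rr}+(-1)^N(\tfrac12Q_{pr}-P_{pr})\big]+O(1).$$

The Riccati equation has the form $P=Q+A^\top PA-F^\top F$ with a row vector $F$. Evaluating it on the eigenvectors $e_p,e_r$ yields $F_p^2=Q_{pp}$, $F_r^2=Q_{rr}$ and $\frac12Q_{pr}-P_{pr}=\frac12F_pF_r$.

If $Q_{pp}>4Q_{rr}$, then $K_Ne_r>0$ for all large $N$ of one parity. For such $N$ and large $L$, (4) shows that

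$$u(t)=(-1)^t,\quad p(t)=0,\quad v(t)=-\tfrac12(-1)^t,\quad r(t)=-(-1)^t(L+t)$$

is a closed-loop trajectory, and it is unbounded. Hence Theorem 1(b) can fail when a single simple marginal eigenvalue is added.

## V. Conclusion

For the plants in Theorem 1, the growth of the horizon with the initial state in [1] is unnecessary. For those in Theorem 2, no sufficiently long fixed horizon is globally stabilizing, even with perfect training.

The proofs give no numerical value for $\underline N$. Beyond the two examples, they leave open repeated nonreal roots of unity, a double real eigenvalue accompanied by simple marginal ones, and several repeated marginal modes of the same maximal multiplicity. Multi-input plants with nontrivial marginal Jordan blocks also remain open.

## Appendix

For Theorem 1, choose coordinates $x=(z,s)$ with $A=\operatorname{diag}(A_z,A_s)$, where $A_z$ carries the marginal eigenvalues and $A_s$ is Schur stable. The pair $(A_z,B_z)$ is controllable. There is a constant $C_s$ such that every admissible trajectory satisfies

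$$|s(t)|\le C_s\quad\text{for }t\ge t_0:=\lceil C\log(2+|s(0)|)\rceil.\tag{5}$$

### A. Proof of Theorem 1(a)

The coordinates can be chosen so that $A_z$ is orthogonal. Note that $\|P_N\|\le CN$.

*Step 1: inner region.* There are inputs, linear in $z$, that steer $z$ to zero in $n$ steps. They are admissible if $|z|\le\rho$, for some $\rho>0$. For general $z\neq0$, use $j=\lceil|z|/\rho\rceil$ such blocks, each cancelling the fraction $1/j$ of the free response, and then apply zero input. States and inputs remain $O(|x|)$ and eventually decay geometrically. Thus $\mathcal V_k(x)\le C(|x|^2+|x|^3)$ for all $k$.

By Proposition 1, for large $N$ the origin is asymptotically stable and attracts $\{|z|\le\epsilon N,\ |s|\le C_s\}$. It remains to show that every trajectory reaches this set.

*Step 2: an invariant function.* Let $W(z)=\mathcal V_{N-1}(z,0)$. Let $\mathbb G$ be the compact group obtained as the closure of $\{A_z^j:j\ge0\}$. Using its normalized Haar measure, define

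$$\bar W(z)=\int_{\mathbb G}W(\Gamma z)\,d\Gamma.$$

This function is convex and $A_z$-invariant, and its gradient is $CN$-Lipschitz.

Let $L\ge\epsilon N$ and $|z|\le2L$. All admissible predictions from $(z,0)$ are $O(L)$, so $\mathcal V_N(z,0)=W(z)+O(L^2)$. The Bellman equation and the gradient bound also give $\mathcal V_N(z,0)=W(A_zz)+O(L^2)$. Hence $|W(A_zz)-W(z)|\le CL^2$.

For each $\eta>0$, the powers $A_z^j$ with $j\le j(\eta)$ are $\eta$-dense in $\mathbb G$, for some finite $j(\eta)$. Therefore

$$|W(z)-\bar W(z)|\le C(j(\eta)+\eta N)L^2.$$

Consequently, $|W-\bar W|\le\eta_NNL^2$ on $|z|\le2L$, where $\eta_N\to0$ independently of $L$. A difference quotient with step $\sqrt{\eta_N}L$ now gives

$$|\nabla W(z)-\nabla\bar W(z)|\le C\sqrt{\eta_N}\,N|z|\qquad(|z|\ge\epsilon N).\tag{6}$$

For $|z|\ge\epsilon N$, every prediction has $|z_k|\ge|z|/2$ during its first $cN$ steps. Together with convexity, this yields

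$$cN|z|^2\le\bar W(z)\le CN|z|^2,\qquad|\nabla\bar W(z)|\ge cN|z|.\tag{7}$$

*Step 3: decrease.* Let $t\ge t_0$, $z=z(t)$ and $L=|z|\ge\epsilon N$. For $0\le j<n$, put $b_j=B_z^\top A_z^{j+1}\nabla\bar W(z)$.

Since $x(t+j+1)=(A_z^{j+1}z,0)+O(1)$, invariance and (6) give

$$\nabla_z\mathcal V_{N-1}(x(t+j+1))=A_z^{j+1}\nabla\bar W(z)+o(NL),$$

uniformly as $N\to\infty$. The $s$-component of the gradient is $O(L)$, by (1) and $\sum_k\|A_s^k\|<\infty$. As $\mathbb U$ contains a ball around zero, (2) implies

$$b_j^\top u(t+j)\le-c|b_j|+o(NL).$$

Invariance and the Lipschitz bound also give

$$\bar W(z(t+j+1))-\bar W(z(t+j))=b_j^\top u(t+j)+O(N).$$

By controllability, $\sum_j|b_j|\ge c|\nabla\bar W(z)|$. Summing over $j$ and using (7), for large $N$,

$$\bar W(z(t+n))\le\bar W(z(t))-cN|z(t)|.\tag{8}$$

Thus every trajectory reaches the set in Step 1.

*Step 4: performance.* The first $t_0$ steps cost at most $C(1+|x(0)|^2+|z(0)|^3)$, and the same quantity bounds $|z(t_0)|^3$. By (7) and (8), each subsequent block of $n$ steps starting outside $|z|<\epsilon N$ decreases $(\bar W/N)^{3/2}$ by at least a fixed multiple of its cost. These blocks therefore cost at most $C|z(t_0)|^3$ in total. By Proposition 1, the remainder costs at most $C(1+|z(t_0)|^3)$.

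On the other hand, $V(x)\ge c(|x|^2+|z|^3)$, because $|z|$ changes by a bounded amount per step. This proves $J\le CV$ for $|x|\ge1$. For $|x|\le1$, Proposition 1 applies directly. ∎

### B. Proof of Stability in Theorem 1(b)

It suffices to treat the eigenvalue $1$. By controllability, take $z=(p,v)$ with

$$p^+=p+v+u/2,\qquad v^+=v+u,$$

and let $\varrho(z)=|v|+|p|^{1/2}$. For $z\neq0$ and $j=\lceil2\varrho\rceil$, apply $-p/j^2-3v/(2j)$ for $j$ steps, then $p/j^2+v/(2j)$ for $j$ steps, then zero. These inputs are admissible and steer $z$ to zero. Hence, for all $k$,

$$\max\{V(x),\mathcal V_k(x)\}\le C(|x|^2+\varrho(z)^5).\tag{9}$$

In particular, Proposition 1 applies with $\nu=5$.

**Lemma 1.** There are $L_0,N_0$ such that $\kappa_N(x)=-1$ whenever

$$N\ge N_0,\quad\varrho(z)\ge L_0,\quad|s|\le C_s,\quad v\ge-1,\quad p\ge-|v|-1.$$

*Proof.* Otherwise there is a sequence of such states with $N\to\infty$, $L=\varrho(z)\to\infty$ and $u_0>-1$. The matrix $P$ may vary along the sequence. After passing to a subsequence, $N/L\to T\in[0,\infty]$.

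Suppose $T=0$. Then $D=|p|+N|v|$ satisfies $D/N^2\to\infty$. Uniformly for $k\le N$,

$$p_k=|p|+k|v|+o(D),\qquad |v_k|+|s_k|=O(D/N).$$

Since $A^{k-1}B=ke_p+O(1)$, equation (1) gives

$$B^\top\pi_1=Q_{pp}\sum_{k<N}k(|p|+k|v|)+o(N^2D)\to+\infty.$$

This forces $u_0=-1$, a contradiction.

Suppose $T>0$. By (9), the nonnegative convex functions $\mathcal V_k$ are $O(L^5)$ on boxes with $p=O(L^2)$, $v=O(L)$ and $s=O(L^2)$. For $k=O(L)$, the components of $\pi_k$ therefore satisfy

$$\pi_k^p=O(L^3),\qquad\pi_k^v=O(L^4),\qquad\pi_k^s=O(L^3).$$

Regard $(p_k/L^2,v_k/L,\pi_k^p/L^3,\pi_k^v/L^4)$ as a function of $\tau=k/L$. By (1) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a limit $(\mathsf p,\mathsf v,a,b)$. From (1)–(3),

$$\dot{\mathsf p}=\mathsf v,\qquad\dot a=-Q_{pp}\mathsf p,\qquad\dot b=-a,\qquad a\mathsf p+b\mathsf v\ge0.$$

Moreover, $\dot{\mathsf v}=-\operatorname{sign}b$ wherever $b\ne0$, and $b(T)=0$ if $T<\infty$.

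The values $\mathsf p(0),\mathsf v(0)$ are nonnegative and not both zero. Thus $\mathsf p$ does not vanish identically near $0$, so $\liminf\mathcal V_N(x)/L^5>0$. By (3), $a\mathsf p+b\mathsf v>0$ at $\tau=0$. Since $u_0>-1$ implies $b(0)\le0$, it follows that $a(0)>0$ and $\mathsf p(0)>0$.

Hence $b<0$ on a maximal interval $(0,\tau_1)$. On this interval, $\dot{\mathsf v}=1$, $\mathsf p\ge\mathsf p(0)$ and $\ddot b\ge Q_{pp}\mathsf p(0)>0$. Therefore $\tau_1<\infty$, $b(\tau_1)=0$ and $\dot b(\tau_1)>0$. This gives $a\mathsf p+b\mathsf v<0$ at $\tau_1$, a contradiction. ∎

For large $N$, Proposition 1 shows that the origin is asymptotically stable and attracts $\{\varrho\le L_0,\ |s|\le C_s\}$. Suppose a trajectory never enters this set, and consider times $t\ge t_0$. Put $E=|p|+v^2/2$. In a step with $p^+\ge0$,

$$E^+-E=(p-|p|)+(1+u)(v+u/2).$$

If $v+u/2\ge0$, Lemma 1 applies and gives $u=-1$. Thus both terms are always nonpositive, and $E^+=E$ requires $p\ge0$ and $u=-1$. By symmetry, a step with $p^+\le0$ also has $E^+\le E$, with equality only if $p\le0$ and $u=1$.

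The trajectory is therefore bounded, and $E$ is constant on its compact, invariant limit set. On that set, $p$ can neither reach zero nor change sign. The input along an orbit in it is then constantly $1$ or constantly $-1$, so $v$ is unbounded. This contradiction proves global stability. The performance claim is proved in Appendix D. ∎

### C. Proof of Theorem 2

*Step 1: nondegeneracy.* With a single input, stabilizability implies that $\lambda$ has one Jordan block and that this block is controllable. For a suitable scaling of $\xi$,

$$A^jB=j^{d-1}\operatorname{Re}(\lambda^j\xi)+O(j^{d-2}).$$

Substitution in (4) gives

$$K_N\xi=\frac\lambda2\sum_{j=0}^{N-2}j^{d-1}\big(\xi^*Q\xi+\lambda^{2j}\xi^\top Q\xi\big)+O(N^{d-1}).$$

For real $\lambda$ and $\xi$, the two terms coincide. For nonreal $\lambda$, the second sums to $O(N^{d-1})$. Hence $K_N\xi\ne0$ for large $N$. For each fixed $N$, $K_N\xi$ is a nonconstant affine function of $P$, since $A^{N-1}B\neq0$. This proves the statement about almost every $P$.

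Now fix $N$ and $P$ with $K_N\xi\ne0$, and write $K=K_N$ and $M=M_N$. From here on, constants may depend on $N$ and $P$. In the real case, assume $\lambda=1$.

*Step 2: scaling limits.* Choose coordinates on the Jordan block, complex if $\lambda$ is nonreal, such that

$$z_1^+=\lambda(z_1+u),\qquad z_j^+=\lambda(z_j+z_{j-1})\quad(2\le j\le d).$$

Let $x'$ collect the remaining modes. Then

$$Kx=\operatorname{Re}(gz_d)+O(|z_1|+\dots+|z_{d-1}|+|x'|),\qquad g\ne0.$$

If $x'$ is reachable from zero in $t$ admissible steps, then $|x'|\le C(1+t)^{d-1}$.

Consider closed-loop trajectories indexed by $L\to\infty$, with $z_j(0)=O(L^j)$ and with $x'(0)$ reachable from zero in $O(L)$ steps. By the Arzelà–Ascoli theorem, along a subsequence,

$$L^{-j}\lambda^{-t}z_j(t)\to y^{(d-j)}(\tau),\qquad t=\lfloor L\tau\rfloor,$$

locally uniformly, for a function $y$ with $|y^{(d)}|\le1$. Furthermore,

$$L^{-d}Kx(t)=\operatorname{Re}(\lambda^tg\,y(t/L))+o(1).$$

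By (4), almost everywhere on $\{y\ne0\}$,

$$y^{(d)}=-\operatorname{sign}(gy)\quad\text{if }\lambda=1,\qquad y^{(d)}=-\frac2\pi\frac{gy}{|gy|}\quad\text{in case (b)}.\tag{10}$$

The second formula follows from the equidistribution of $\lambda^t$, because the mean of $e^{-i\theta}\operatorname{sign}\cos(\theta+\varphi)$ over $\theta$ is $\frac2\pi e^{i\varphi}$.

*Step 3: case (a).* If $g<0$, start from $z_d=L$ with all other coordinates zero. Under $u\equiv1$,

$$Kx(t)=g\Big(L+\binom td\Big)+O((1+t)^{d-1}).$$

For large $L$, this is below $-M$ for all $t$. The trajectory is then an unbounded closed-loop trajectory.

Let $g>0$. Call $x$ an *$L$-state* if $z_1=L$, $z_2,\dots,z_d\ge0$, and $x$ is reachable from zero in at most $5L$ admissible steps. Applying $u\equiv1$ for $L$ steps produces one. It suffices to show that, for large $L$, the closed loop takes every $L$-state to the negative of an $L'$-state with $L'\ge3L/2$. Oddness and iteration then give an unbounded trajectory.

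Suppose this fails along a sequence $L\to\infty$, and take a limit $y$ as in Step 2. It is positive for small $\tau>0$. Up to its first positive zero $T$,

$$y(\tau)=\sum_{k<d}a_k\tau^k-\frac{\tau^d}{d!},\qquad a_k\ge0,\quad a_{d-1}=\frac1{(d-1)!}.$$

The equation $y(T)=0$ gives $T\ge d\ge3$ and, for $1\le j<d$,

$$T^jy^{(j)}(T)=j!\sum_{k<d}a_kT^k\Big[\binom kj-\binom dj\Big]<0.$$

Also $|y^{(d-1)}(T)|=T-1\ge2$ and $5+T<5(T-1)$. At a time $T'$ slightly beyond $T$, all of $y,\dots,y^{(d-1)}$ are therefore negative, and

$$|y^{(d-1)}(T')|>3/2,\qquad5+T'<5|y^{(d-1)}(T')|.$$

These strict inequalities pass to the trajectories for large $L$, a contradiction.

*Step 4: case (b), unbounded trajectories.* Put $h=g/(i^d|g|)$. By (10),

$$i^{-d}\bar y\,y^{(d)}=-\tfrac2\pi h|y|\quad\text{almost everywhere}.$$

This step treats nonreal $h$, and $h=1$ with $d$ even. Define

$$\Sigma_k=\sum_{j=0}^{k-1}(-1)^j\bar z_{d-j}z_{j+1}.$$

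On a scaling limit, where $z_j$ is replaced by $y^{(d-j)}$, the derivative of this sum telescopes.

- If $h\notin\mathbb R$, let $S=-\operatorname{sign}(\operatorname{Im}h)\operatorname{Im}(i^{-d}\Sigma_d)$. Then $\dot S=\frac4\pi|\operatorname{Im}h|\,|y|$.
- If $h=1$ and $d$ is even, let $S=-\operatorname{Re}(i^{-d}\Sigma_{d/2})$. Then $\dot S=\frac2\pi|y|+|y^{(d/2)}|^2$.

In both cases, $S$ is invariant under a common phase rotation and is multiplied by $L^{d+1}$ under $z_j\to L^jz_j$. It takes positive values, as is seen by varying $z_1,z_d$ with the other coordinates zero.

By compactness, $\int_0^1|y|$ is bounded away from zero over all $y$ with $|y^{(d)}|\le1$ and $\max_{j<d}|y^{(j)}(0)|=1$. Step 2 therefore yields $c_1>0$ with the following property. For every $C_0$ there is $L_0\ge1$ such that, if

$$L:=\max_j|z_j|^{1/j}\ge L_0$$

and $x'$ is reachable from zero in at most $C_0L$ steps, then the next $\lceil L\rceil$ steps increase $S$ by at least $c_1L^{d+1}$.

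If $S>0$, then $H=S^{1/(d+1)}\le2L$. Such an increase of $S$ therefore raises $H$ by at least $c_2L$, where $c_2>0$ depends only on $c_1$ and $d$.

Take $C_0=4/c_2$ and start with $x'=0$ and $H\ge2L_0$. By induction, at the start of each block $L\ge H/2\ge L_0$, and the elapsed time is at most $2H/c_2\le C_0L$. The estimate can thus be repeated indefinitely, and $H\to\infty$.

*Step 5: case (b), choice of a frequency.* In the remaining cases, there is a sign $\varsigma$ with $h\varsigma^d=-1$. Write $\lambda=e^{i\omega}$. This step constructs integers $q\to\infty$ and odd integers $a$ such that $\delta=\pi a/q-\omega$ satisfies

$$\operatorname{sign}\delta=\varsigma,\qquad|\delta|\le C/q^2,\qquad|1+\mu^q|\ge c/q\quad\text{for all marginal eigenvalues }\mu.\tag{11}$$

Let $a_j/q_j$ be the continued-fraction convergents of $\omega/\pi$. They satisfy $a_jq_{j+1}-a_{j+1}q_j=\pm1$. The errors $e_j=a_j-q_j\omega/\pi$ alternate in sign, with $|e_{j+1}|<|e_j|<1/q_{j+1}$. Restrict to $\operatorname{sign}e_j=\varsigma$. For $(\alpha,\beta)\in\mathbb Z^2$, set

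$$(q,a)=\alpha(q_j,a_j)+\beta(q_{j+1},a_{j+1}).$$

Any fixed pair with $\alpha>\beta>0$ gives the first two properties in (11).

Let $D$ be an even common multiple of the orders of those marginal eigenvalues that are roots of unity. By a diagonal argument, pass to a subsequence on which $(q_j,a_j,q_{j+1},a_{j+1})$ is constant modulo $D$, and on which $q_{j+1}|1-\mu^{2q}|$ has a limit in $[0,\infty]$ for every $\mu,\alpha,\beta$. The pairs with $(q,a)\equiv(0,1)$ modulo $D$ form a coset of $D\mathbb Z^2$. For these pairs, $a$ is odd and $\mu^q=1$ for each marginal root of unity.

For any other marginal $\mu$, the pairs with limit zero form a subgroup of $\mathbb Z^2$. Suppose it has rank two. Then it contains $(k,0)$ and $(0,k)$ for some $k\ge1$. Writing $\mu^{2k}=e^{2\pi i\theta}$, there are integers $b_j,b_j'$ with

$$|q_j\theta-b_j|+|q_{j+1}\theta-b_j'|=o(1/q_{j+1}).$$

The integer $b_jq_{j+1}-b_j'q_j$ tends to zero and hence eventually vanishes. By coprimality, $q_{j+1}$ then divides $b_j'$. This forces $\theta\in\mathbb Z$, which is impossible because $\mu$ is not a root of unity.

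Each of these subgroups thus lies on a line. Any pair in the coset with $\alpha>\beta>0$ that avoids these finitely many lines gives (11).

*Step 6: case (b), periodic orbits.* As in Tsypkin's analysis of relay oscillations [15], a periodic input is prescribed and then shown to agree with the feedback.

Let $\zeta=\lambda e^{i\delta}$, so that $\zeta^q=-1$. The points $\vartheta_t=e^{i\varphi}\zeta^t$ form a regular polygon with an even number of vertices, at most $2q$. Choose $\varphi$ so that $i$ bisects the arc between two adjacent vertices. The polygon is then invariant under conjugation, and $|\operatorname{Re}\vartheta_t|\ge1/q$.

Set $u(t)=\operatorname{sign}\operatorname{Re}\vartheta_t$. Since $u(t+q)=-u(t)$,

$$u(t)=\sum_{w^q=-1}\hat u_ww^t,\qquad\sum_w|\hat u_w|^2=1.$$

By symmetry, $\hat u_\zeta=\gamma e^{i\varphi}$, where $\gamma\ge1/2$ is the mean of $|\operatorname{Re}\vartheta_t|$. By (11), no such $w$ is an eigenvalue of $A$. Hence

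$$x(t)=\sum_w\hat u_w(wI-A)^{-1}B\,w^t$$

is a real periodic response to $u$.

Put $G(w)=K(wI-A)^{-1}B$. The coordinates of Step 2 give

$$G(\zeta)=\tfrac g2(i\delta)^{-d}(1+O(\delta))=-\tfrac{|g|}2|\delta|^{-d}(1+O(q^{-2})).$$

The roots $w$ have angular spacing $2\pi/q$. Those other than $\zeta,\bar\zeta$ are at distance at least $c/q$ from $\lambda,\bar\lambda$. By (11), they are at distance at least $c/q^2$ from the other marginal poles, whose orders are at most $d-1$. Since $d\ge2$,

$$\sum_{w\ne\zeta,\bar\zeta}|G(w)|^2\le C(q^{2d}+q^{4d-4})\le Cq^{4d-4}.$$

The Cauchy–Schwarz inequality now gives

$$Kx(t)=-\gamma|g|\,|\delta|^{-d}\big(\operatorname{Re}\vartheta_t+O(q^{-2})\big)+O(q^{2d-2}).$$

For large $q$, this has sign $-u(t)$ and modulus at least $cq^{2d-1}>M$. By (4), $u(t)=\kappa_N(x(t))$ for all $t$. These are closed-loop periodic orbits, and their amplitudes tend to infinity with $q$. ∎

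### D. Proof of the Performance Claim in Theorem 1(b)

Steps 1 and 2 of Appendix C, and the argument for $g<0$ in Step 3, remain valid for $\lambda=1$ and $d=2$. Enlarge $\underline N$ so that $g\ne0$. Global stability then forces $g>0$.

Start from $z_1=L$, $z_2=0$, $x'=0$. Every scaling limit solves $\ddot y=-\operatorname{sign}y$ with $y(0)=0$ and $\dot y(0)=1$. It crosses each zero at unit speed and is periodic. For every $T$,

$$\liminf_{L\to\infty}L^{-5}J(x,\kappa_N)\ge c\int_0^Ty^2\,d\tau.$$

Thus $J(x,\kappa_N)/L^5\to\infty$, whereas $V(x)\le CL^5$ by (9). ∎
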